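# Optimal Anytime Pareto Set Identification for Combinatorial Molecular Libraries

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit heuristics can recover most Pareto optimal molecules of a combinatorial library after evaluating a tiny part of it. We determine how small that part can be. We assign an explicit hardness to each molecule and present *Fragment Sieve*, an anytime algorithm that reaches every molecule within its hardness times a polylogarithmic factor. When the objectives are monotone functions of Gaussian reagent effects and interactions of all orders, no algorithm reaches any Pareto optimal molecule sooner, up to such a factor, even if it knows the prior and the budget. Consequently, identifying the Pareto set of $K$ molecules takes $K^{\tau+o(1)}$ evaluations, with an explicit exponent $\tau$ for any number of components and objectives. For a balanced three-component library in which pairwise and three-way interactions carry shares $v_2$ and $v_3$ of the variance, $\tau=\max\{\frac13,\frac23(v_2+v_3),v_3\}$. Finally, for three components we find the best Pareto front attainable at every smaller budget. A single run of the algorithm attains all of these fronts.

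## 1 Introduction

In *Pareto Set Identification* (PSI), an agent samples the arms of a *Multi-Objective Multi-Armed Bandit* (MOMAB) to find those that no other arm dominates [Auer et al., 2016]. In virtual screening the arms are molecules, each assembled from one reagent per reaction component, and there are too many to try even once. Saerens et al. [2026] studied such a library of 94 million molecules. With one Top-Two Pareto Front Thompson Sampling agent per component, they reached a Jaccard score above 0.8 after about 30,000 evaluations. Their theory concerns unstructured bandits and starts by pulling every arm, so it cannot explain this experiment. We ask how many evaluations such a library requires, which of its properties set that number, and whether one anytime algorithm can be optimal at every budget.

**Related work.** Reagent-wise Thompson sampling [Klarich et al., 2024], fragment growing [Sadybekov et al., 2022] and surrogate-guided screening [Fromer et al., 2024; Haddadnia et al., 2026] are supported by experiments. Guarantees for unstructured PSI involve a sum over all arms [Auer et al., 2016; Kone et al., 2024]. Factored bandits assume that the best reagent is best with all partners [Zimmert and Seldin, 2018]. Bounds for linear and Gaussian process PSI depend on a dimension or an information gain [Kone et al., 2025; Zuluaga et al., 2016]. Both quantities are of maximal order once every molecule has an effect of its own.

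For one objective, our prior is the nonhierarchical random energy model of Bolthausen and Kistler [2006]. They computed its free energy, and we adapt their variational problem and second moment argument. We know of no earlier determination of its query complexity. Addario-Berry and Maillard [2020] found an algorithmic threshold for tree-indexed energies. Our search task is a weighted hypergraph relative of the subgraph query problem [Conlon et al., 2019; Alweiss et al., 2021]. Measuring hardness by counts of partial solutions follows Li et al. [2017], who do so for circuits.

**Contributions.** We give an anytime algorithm that uses no prior and has a guarantee on every library (Theorem 4.2). On Gaussian libraries it is optimal up to polylogarithmic factors for each Pareto optimal molecule simultaneously (Theorem 4.3). This yields the exact exponent of the budget that PSI requires (Theorem 5.1). For three components, the case studied by Saerens et al., we also determine the whole trade-off between budget and front quality (Theorem 5.3).

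## 2 Combinatorial MOMAB PSI Setting

A library has $M$ components, and component $c$ has a pool $[K_c]$ of reagents. The arms, or *molecules*, are the tuples $a\in\prod_c[K_c]$. Put $K=\prod_cK_c\ge3$ and $L=\log K$. Molecule $a$ has a mean $\mu_a\in\mathbb R^d$. The pull $A_t$ returns $\mu_{A_t}+\eta_t$. The noise vectors are i.i.d. and independent of the library, with centered 1-subgaussian coordinates. They may be zero. We write $T(a)$ for the first time an algorithm pulls $a$.

**Definition 2.1 (Pareto Set).** The Pareto set $\mathcal S^\star$ consists of the molecules $a$ for which no $b$ has $\mu_b\ge\mu_a$ coordinatewise and $\mu_b\ne\mu_a$. The *gap* $\Delta$ is the largest number with two properties. Each $a\in\mathcal S^\star$ exceeds each other molecule by at least $\Delta$ in some objective. Each $a\notin\mathcal S^\star$ is exceeded by at least $\Delta$ in all objectives by some member of $\mathcal S^\star$.

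Unless stated otherwise, $S$ and $B$ denote nonempty subsets of $[M]$.

**Definition 2.2 (Fragments).** Let $\mathcal A_S=\prod_{c\in S}[K_c]$ and $K_S=|\mathcal A_S|$. An element $b\in\mathcal A_S$ is a *fragment*. Molecule $a$ contains $b$ if its restriction $a_S$ equals $b$. The *marginal mean* $\bar\mu(b)$ is the average of $\mu_a$ over the molecules containing $b$.

**Definition 2.3 (Gaussian Library).** Every fragment $b\in\mathcal A_S$ has an independent *effect* $\xi(b)\sim\mathcal N(0,I_{d_S})$, and
$$\mu_a=g\Big(\sum_S G_S\,\xi(a_S)\Big).$$
The matrices $G_S\in\mathbb R^{d\times d_S}$ are injective, and $d_S=0$ is allowed. With $\Sigma_S=G_SG_S^\top$, we require $\sum_{S\ni c}\Sigma_S$ to be positive definite for each $c$. The link $g$ acts coordinatewise, has $g(0)=0$, and has slopes in $[\kappa,1]$ for some $\kappa>0$.

Inside the link is the usual random effects model: singletons $S$ give the main effects of reagents, and larger sets give interactions. For Gaussian libraries we fix $M,d,G_S,g$ and let $K\to\infty$ with $\log K_c/L\to\alpha_c>0$. The abbreviation *w.h.p.* means with probability tending to one.

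## 3 Algorithm

Fragment Sieve takes a range $R\ge1$ and a resolution $r\in(0,1]$. To *probe* a fragment $b$, it pulls $m=\lceil12R^2L/r^2\rceil$ independent uniform molecules containing $b$ and stores their average reward $\hat\mu(b)$. The *label* of an unprobed fragment $b\in\mathcal A_B$ records:

- the set $B$ and the numbers $\lfloor\log_2b_c\rfloor$ for $c\in B$;
- the sets $S\subsetneq B$ for which $b_S$ has been probed, together with the integer vectors $\lfloor\hat\mu(b_S)/r\rfloor$.

> **Algorithm 1: Fragment Sieve**
>
> While unprobed fragments remain, run the following round.
> 1. Group the unprobed fragments by label.
> 2. Choose any one fragment from each group.
> 3. Probe the chosen fragments and all their unprobed sub-fragments.
>
> At any time, recommend the Pareto set of the estimates $\hat\mu$ of the probed molecules.

Every label receives one turn per round, so groups with unusual labels are exhausted first. Treating the cells of a grid equally is an idea from quality-diversity search [Mouret and Clune, 2015]. The numbers $\lfloor\log_2b_c\rfloor$ make the algorithm work on sub-libraries of all sizes at once, which matters only for Theorem 5.3.

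Agents that share a random seed and observe the common reward can each run Algorithm 1 without communicating. Probes use uniform partners, so the estimated quantities do not drift as the agents learn.

## 4 Theoretical Guarantees

A *knowledge state* is a possibly empty family $\mathcal D$ of nonempty proper subsets of $[M]$ that is closed under taking nonempty subsets. Write $\mathcal D_B=\{S\in\mathcal D:S\subseteq B\}$.

**Definition 4.1 (Hardness).** For $B\notin\mathcal D$, a fragment $b\in\mathcal A_B$ is a *look-alike* of $a$ if $b_c<2a_c$ for all $c\in B$ and $\|\bar\mu(b_S)-\bar\mu(a_S)\|_\infty\le3r$ for all $S\in\mathcal D_B$. Let $N_r(a;\mathcal D,B)$ count the look-alikes, and set
$$H_r(a)=\max_{\mathcal D}\ \min_{B\notin\mathcal D}\ N_r(a;\mathcal D,B).$$

A learner that knows the marginal means at the levels in $\mathcal D$ must find some further fragment $a_B$ among its look-alikes. It may choose the easiest $B$, and the worst state is the bottleneck.

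**Theorem 4.2 (Bound for Every Library).** *Suppose that $\|\mu_a\|_\infty\le R$ for all $a$, and let $W=(24L)^M(7R/r)^{d2^M}m$. With probability at least $1-2^{M+1}dK^{-2}$, both of the following hold.*

*(a) Fragment Sieve probes every molecule $a$ within $W H_r(a)$ pulls.*

*(b) If $2r<\Delta$ or the noise is zero, it recommends $\mathcal S^\star$ at all times from $W\max_{a\in\mathcal S^\star}H_r(a)$ on.*

In a Gaussian library, define the *energies* $e_S(a)=|\xi(a_S)|^2/2$ and
$$H(a)=\max_{\mathcal D}\ \min_{B\notin\mathcal D}\ K_B\exp\Big(-\sum_{S\in\mathcal D_B}e_S(a)\Big).\tag{1}$$

**Theorem 4.3 (Molecule-wise Optimality).** *For a Gaussian library there is a constant $C$ with the following properties.*

*(a) W.h.p., Fragment Sieve with $R=L$ and $r=1/L$ probes every molecule $a$ within $L^CH(a)$ pulls.*

*(b) For every algorithm, including those that know the prior, w.h.p.*
$$T(a)\ge L^{-C}H(a)\quad\text{for all }a\in\mathcal S^\star.$$

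Thus, if Fragment Sieve and any competitor run on the same library, w.h.p. the competitor reaches no Pareto optimal molecule more than $L^{2C}$ times sooner. The proofs are in Appendices B–D.

## 5 Scaling Laws for Screening Molecular Databases

For $\beta\in\mathbb R_{\ge0}^M$, write $\beta(B)=\sum_{c\in B}\beta_c$. For a *profile* $x=(x_S)_S\ge0$, define
$$\mathcal X(\beta)=\Big\{x:\sum_{S\subseteq B}x_S\le\beta(B)\text{ for all }B\Big\},\qquad h_\beta(x)=\max_{\mathcal D}\min_{B\notin\mathcal D}\Big[\beta(B)-\sum_{S\in\mathcal D_B}x_S\Big].$$
For $w$ in the probability simplex of $\mathbb R^d$, let $x(w)$ maximize $\sum_S\sqrt{x_S\,w^\top\Sigma_Sw}$ over $\mathcal X(\alpha)$. It is unique and continuous in $w$ by Lemma E.1. Set
$$\tau^+=\max_wh_\alpha(x(w)),\qquad\tau^-=\min_wh_\alpha(x(w)).$$

**Theorem 5.1 (Screening Exponent).** *Fix a Gaussian library and $\varepsilon>0$.*

*(a) W.h.p., Fragment Sieve with $R=L$ and $r=e^{-\sqrt L}$ recommends exactly $\mathcal S^\star$ at all times from $K^{\tau^++\varepsilon}$ on.*

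*(b) Any recommendation $\hat{\mathcal S}$ made after at most $K^{\tau^+-\varepsilon}$ pulls differs from $\mathcal S^\star$ w.h.p.*

*(c) After at most $K^{\tau^--\varepsilon}$ pulls, the Jaccard score $|\hat{\mathcal S}\cap\mathcal S^\star|/|\hat{\mathcal S}\cup\mathcal S^\star|$ of any algorithm tends to zero in probability.*

Call a Gaussian library *balanced* if $\alpha_c=1/M$ and $\Sigma_S=v_{|S|}\Sigma/\binom M{|S|}$, where $\Sigma$ is positive definite and $\sum_jv_j=1$. Here $v_j$ is the share of the variance carried by effects of order $j$.

**Corollary 5.2 (Balanced Libraries).** *In a balanced library,*
$$\tau^+=\tau^-=\max_{1\le k\le M}\ \min_{k\le i\le M}\Big[\frac iM-\sum_{j<k}v_j\binom ij\Big/\binom Mj\Big].$$
*For $M=3$ this equals $\max\{\frac13,\frac23(v_2+v_3),v_3\}$. Moreover, a shortlist of at most $K^{1-v_1-\varepsilon}$ molecules chosen from the main effects alone contains no Pareto optimal molecule w.h.p.*

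In balanced libraries, the optimal Jaccard score therefore jumps from zero to one at a single exponent. With three components and equal variance shares, that exponent is $4/9$. A shortlist built from exact main effects needs exponent $2/3$.

Below the threshold one can still find good molecules. Define the *score* $y(a)=\sum_SG_S\xi(a_S)/\sqrt{2L}$, which orders molecules in each objective as $\mu$ does. For $\tau\in(0,1]$, let
$$\mathcal X_\tau=\bigcup_{0\le\beta\le\alpha}\{x\in\mathcal X(\beta):h_\beta(x)\le\tau\},\qquad\mathcal Y(\tau)=\Big\{\sum_SG_Sz_S:(|z_S|^2)_S\in\mathcal X_\tau\Big\}.$$
The vector $\beta$ stands for a sub-library with pools of sizes $K^{\beta_c}$.

**Theorem 5.3 (Attainable Front).** *Fix a Gaussian library, $\tau\in(0,1]$ and $\varepsilon>0$.*

*(a) Run Fragment Sieve with either choice of parameters above. W.h.p., every point of $\mathcal Y(\tau)$ is within $\varepsilon$ of the score of a molecule probed in the first $K^\tau$ pulls.*

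*(b) Let $M=3$. For every algorithm, w.h.p. each of the first $K^\tau$ pulled molecules has a score within $\varepsilon$ of $\mathcal Y(\tau)$.*

For three components, the Pareto front of $\mathcal Y(\tau)$ is thus the best front attainable with $K^\tau$ evaluations. The proofs are in Appendices E and F.

## 6 Discussion

In a Gaussian library, the cost of PSI is set by the pool sizes and by how the covariance divides among interactions. Knowing that division, the link or the budget saves at most a subpolynomial factor. Corollary 5.2 also shows that an optimal method can gain a polynomial factor over reagent-level shortlists by measuring larger fragments.

The results have limits. We count evaluations and not computation, and $W$ is far too large for Algorithm 1 to be practical at present library sizes. The lower bounds assume that no molecular descriptors are available. We do not analyze the independent agents of Saerens et al., although the lower bounds apply to them. Finally, we have not proved Theorem 5.3(b) for $M\ge4$.

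## A Theoretical Analysis: Notation and Standard Facts

Outside Appendix B, $K$ is sufficiently large and constants depend only on $M,d,G_S,\kappa,\alpha$. The constant $C$ may change from line to line. Put $\ell=\log L$ and $q=\sum_Sd_S$. For $u=(u_S)_S\in\mathbb R^q$, define
$$Gu=\sum_SG_Su_S,\qquad e_S(u)=\tfrac12|u_S|^2,\qquad s_u(B)=\log K_B-\sum_{S\subseteq B}e_S(u),$$
and define $H(u)$ by (1). Molecule $a$ has the effect vector $u(a)=(\xi(a_S))_S$.

Partition $\mathbb R^q$ into cubes of side $1/L$. A *cell* is a cube that meets the ball $|u|^2\le3L$. We use five facts.

**(F1)** There are at most $CL^{3q/2}$ cells. Within distance $O(1/L)$ of a point $u$ of a cell, energies change by $o(1)$. Hence the probability $p_S$ that an effect falls in the $S$-factor of that cell satisfies
$$C^{-1}L^{-d_S}e^{-e_S(u)}\le p_S\le Ce^{-e_S(u)}.$$
The upper bound also holds for an $O(1/L)$-neighborhood of the factor.

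**(F2)** The total energy $E$ of at most $q$ independent standard normals satisfies $\mathbb P(E\ge t)\le e^2L^{q/2}e^{-t}$ for $t\le2L$. This is Markov's inequality applied to $e^{(1-1/L)E}$.

**(F3)** (Gaussian concentration.) A $\lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\lambda^2)}$.

**(F4)** (Loomis–Whitney.) A set of triples whose three pair projections each have at most $n$ elements has at most $n^{3/2}$ elements.

**(F5)** Suppose that a bounded number $N'$ of trials is selected predictably, each with conditional success probability $p$, and that $N$ succeed. Then $\mathbb P(N\ge2pN'+t)\le e^{-t}$, because $e^{N-2pN'}$ evolves as a supermartingale.

**Lemma A.1 (Slack).** *Let $x\in\mathcal X(\beta)$ and $s(B)=\beta(B)-\sum_{S\subseteq B}x_S$. Some component $c$ satisfies $s(B)\ge s([M])/M$ for all $B\ni c$.*

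*Proof.* Put $s(\varnothing)=0$. Since $x\ge0$ and $s\ge0$,
$$s(B\cup B')\le s(B)+s(B')-s(B\cap B')\le s(B)+s(B').$$
If every $c$ belonged to a set $B_c$ with $s(B_c)<s([M])/M$, their union would give $s([M])<s([M])$. ∎

## B Upper Bound for Every Library

*Proof of Theorem 4.2.*

**1. Accuracy.** Each coordinate of a reward in a probe of $b$ is subgaussian around $\bar\mu(b)$, with variance proxy $R^2+1\le2R^2$. Its average errs by more than $r$ with probability at most $2e^{-mr^2/(4R^2)}\le2K^{-3}$. There are at most $2^MK$ fragments. With the stated probability, all estimates are therefore accurate to $r$. We work on this event.

**2. Cost of a round.** For each $S$, a label has at most $(2R/r+4)^d+1\le(7R/r)^d$ possible entries. Each $\lfloor\log_2b_c\rfloor$ takes at most $3L$ values. So there are at most $(6L)^M(7R/r)^{d2^M}$ labels. Each costs at most $2^Mm$ pulls per round, and a round costs at most $W/2^M$.

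**3. Number of rounds.** Suppose that $a$ is unprobed at the start of a round. Then $\mathcal D=\{S:a_S\text{ is probed}\}$ is a knowledge state. Choose $B\notin\mathcal D$ with $N_r(a;\mathcal D,B)\le H_r(a)$.

The round probes a new fragment $b$ with the same label as $a_B$. Equal labels give $b_c<2a_c$ for $c\in B$. They also give $\|\hat\mu(b_S)-\hat\mu(a_S)\|_\infty\le r$ for $S\in\mathcal D_B$. By step 1, $b$ is a look-alike.

Hence at most $H_r(a)$ rounds start in state $\mathcal D$. The state only grows, so it takes at most $2^M$ values. Together with step 2, this proves (a).

**4. Recommendation.** Suppose that all of $\mathcal S^\star$ has been probed. If $2r<\Delta$, every comparison in the definition of $\Delta$ between probed molecules holds strictly for their estimates. Without noise, the estimates of molecules are exact. Either way, the recommendation is $\mathcal S^\star$. ∎

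## C Geometry of Gaussian Libraries

The first lemma is a vector version, with logarithmic precision, of Lemmas 2 and 3 of Bolthausen and Kistler [2006].

**Lemma C.1 (Occurring effects).** *Let $C_0=3q$. W.h.p., both of the following hold.*

*(i) $s_{u(a)}(B)\ge-C_0\ell$ for all $a$ and $B$.*

*(ii) Whenever $s_u(B)\ge C_0\ell$ for all $B$, some molecule has $\|u(a)-u\|_\infty\le1/L$.*

*Proof.* For (i), apply (F2) to the $K_B$ fragments of each $\mathcal A_B$. The failure probability is at most $CL^{q/2-C_0}$.

For (ii), fix a cell containing such a $u$, and let $N$ count the molecules with $u(a)$ in it. Then $\mathbb EN=K\prod_Sp_S$. Molecules with no common reagent are independent. At most $K^2/K_B$ ordered pairs agree exactly on $B$. Such a pair lies in the cell with probability $(\prod_Sp_S)^2/\prod_{S\subseteq B}p_S$. By Chebyshev's inequality and (F1),
$$\mathbb P(N=0)\le\sum_B\frac1{K_B\prod_{S\subseteq B}p_S}\le CL^{q-C_0}.$$
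A union bound over the cells finishes the proof. ∎

On event (i) we have $|u(a)|^2\le3L$. So every $u(a)$ lies in a cell, and $\|\mu_a\|_\infty\le L$.

**Lemma C.2 (Pareto optimal molecules are rare).** *There is a constant $C_1$ with the following property. Call $a$ rare if $s_{u(a)}([M])\le C_1\ell$. W.h.p., every molecule that is not rare is exceeded by at least $\kappa/\sqrt L$ in all objectives by some molecule. In particular, w.h.p. all members of $\mathcal S^\star$ are rare and $|\mathcal S^\star|\le L^C$.*

*Proof.* Work on the event of Lemma C.1, and let $u=u(a)$ for a molecule that is not rare.

Put $u'=(1-\theta)u$ with $\theta=4C_0\ell/(L\min_c\alpha_c)$. Then $s_{u'}\ge s_u$, and for all $B$,
$$s_{u'}(B)\ge\theta\log K_B+(1-\theta)s_u(B)\ge C_0\ell.$$
Lemma A.1 gives a component $c$ with $s_{u'}(B)\ge C_1\ell/M$ for all $B\ni c$.

Since $\sum_{S\ni c}\Sigma_S$ is positive definite, there is a fixed vector $f_c\in\mathbb R^q$, supported on the blocks $S\ni c$, with $Gf_c=(1,\dots,1)$. Let
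$$u''=u'+C_2\ell L^{-1/2}f_c.$$
We have $\|Gu-Gu'\|_\infty\le C\ell L^{-1/2}$. So $C_2$ can be chosen, independently of $C_1$, such that $Gu''$ exceeds $Gu$ by $2/\sqrt L$ in every coordinate.

Passing from $u'$ to $u''$ leaves the slack of sets $B\not\ni c$ unchanged. It lowers every other slack by at most $2C_2|f_c|\ell$. Take $C_1=M(C_0+2C_2\max_c|f_c|)$. Then Lemma C.1(ii) applies to $u''$ and gives a molecule $b$ whose $Gu(b)$ exceeds $Gu$ by $1/\sqrt L$ in every coordinate. The slopes of $g$ are at least $\kappa$, which proves the first claim.

By (F2), the expected number of rare molecules is at most $e^2L^{q/2+C_1}$. Markov's inequality bounds $|\mathcal S^\star|$. ∎

**Lemma C.3 (Gap).** *W.h.p., $\Delta\ge L^{-C}$.*

*Proof.* Take distinct $a,b$ that agree exactly on $B$, allowing $B=\varnothing$ with $K_\varnothing=1$. Their distinct effects form a standard Gaussian vector of dimension at most $2q$. Suppose that both molecules are rare and satisfy Lemma C.1(i). Then the energy of this vector lies between $2L-\log K_B-(2C_1+C_0)\ell$ and $3L$.

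Coordinate $k$ of $Gu(a)-Gu(b)$ is a linear form in this vector. Its squared norm is $2\sum_{S\not\subseteq B}(\Sigma_S)_{kk}$, a positive constant. If the form has absolute value at most $\gamma$, the vector lies in a set of volume at most $C\gamma L^q$. On that set its density is at most $K_BK^{-2}L^{2C_1+C_0}$.

Sum over the at most $K^2/K_B$ pairs, and over $B$ and $k$. With $\gamma=L^{-(q+2C_1+C_0+1)}$ the sum tends to zero. So w.h.p. any two rare molecules differ by at least $\kappa\gamma$ in every objective.

Together with Lemma C.2, this shows that every $b\notin\mathcal S^\star$ is exceeded by $\kappa\gamma$ in all objectives by some $b'\in\mathcal S^\star$. Each $a\in\mathcal S^\star$ exceeds each other member of $\mathcal S^\star$ by $\kappa\gamma$ in some objective. It does the same to each $b\notin\mathcal S^\star$: either $a=b'$, or we use the objective in which $a$ exceeds $b'$. ∎

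**Lemma C.4 (Counting look-alikes).** *W.h.p., for all $r\le1/L$, all $a$, all $\mathcal D$ and all $B\notin\mathcal D$,*
$$N_r(a;\mathcal D,B)\le L^C\Big(\prod_{c\in B}a_c\Big)\exp\Big(-\sum_{S\in\mathcal D_B}e_S(a)\Big).$$

*Proof.*

**1. Marginal means determine effects.** For $b\in\mathcal A_S$, put $\psi(b)=\sum_{S'\subseteq S}G_{S'}\xi(b_{S'})$. Given the effects in this sum, $\bar\mu(b)$ has mean $\bar g_S(\psi(b))$. Here $\bar g_S(y)=\mathbb E\,g(y+Y)$ with $Y\sim\mathcal N(0,\sum_{S'\not\subseteq S}\Sigma_{S'})$. This map also acts coordinatewise with slopes in $[\kappa,1]$.

For $S'\not\subseteq S$, exactly $K_{S'\setminus S}$ effects of level $S'$ enter $\bar\mu(b)$. Each appears in a fraction $1/K_{S'\setminus S}$ of the averaged molecules. As a function of these effects, $\bar\mu(b)$ therefore has squared Lipschitz constant at most $C/\min_cK_c$. By (F3), w.h.p. $\|\bar\mu(b)-\bar g_S(\psi(b))\|_\infty\le1/L$ for all fragments.

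A look-alike $b$ of $a$ then has $\|\psi(b_S)-\psi(a_S)\|_\infty\le5/(\kappa L)$ for $S\in\mathcal D_B$. This family is closed under nonempty subsets, and
$$G_S\xi(b_S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\psi(b_{S'}).$$
Since $G_S$ is injective, $\|\xi(b_S)-\xi(a_S)\|_\infty\le C/L$ for $S\in\mathcal D_B$.

**2. Counting.** Fix a cell, $\mathcal D$, $B$, and powers of two $k_c\le4K_c$. Count the $b\in\mathcal A_B$ with $b_c\le k_c$ whose effects at the levels $S\in\mathcal D_B$ are within $C/L$ of the cell's factors. By (F1), the expected count is at most $C\prod_{c\in B}k_c\exp(-\sum_{S\in\mathcal D_B}e_S(u))$ for every $u$ in the cell.

There are at most $L^C$ such choices. By Markov's inequality, w.h.p. no count exceeds its expectation by more than a fixed power of $L$. Now take the cell of $u(a)$ and $k_c\in[2a_c,4a_c)$. ∎

*Proof of Theorem 4.3(a).* Since $a_c\le K_c$, Lemma C.4 gives $H_r(a)\le L^CH(a)$ for all $r\le1/L$. Apply Theorem 4.2, in which $W\le L^C$. ∎

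## D Lower Bound for Every Algorithm

Fix measurable sets $Q_S$ with $p_S=\mathbb P(\xi(b)\in Q_S)>0$ for $b\in\mathcal A_S$. A fragment $b\in\mathcal A_S$ *passes* if $\xi(b)\in Q_S$. A molecule is a *hit* if all its fragments pass. The next lemma says that every knowledge state is a barrier to finding hits. It does not use Gaussianity.

**Lemma D.1 (Barrier).** *For every algorithm and knowledge state $\mathcal D$, the expected number of distinct hits among the first $n$ pulls is at most*
$$e\,2^M\lceil L\rceil^M\,n\cdot\frac{K\prod_Sp_S}{\min_{B\notin\mathcal D}K_B\prod_{S\in\mathcal D_B}p_S}.$$

*Proof.*

**1. First contact.** Call $a$ a *candidate* if $a_S$ passes for all $S\in\mathcal D$. Let $\sigma_a\le T(a)$ be the first time the pulled molecule agrees with $a$ on some $B\notin\mathcal D$.

Fix the algorithm's seed, the noise, and all effects except $\zeta=(\xi(a_S))_{S\notin\mathcal D}$. No observation before time $\sigma_a$ involves $\zeta$. By induction, the choices up to and including time $\sigma_a$ do not depend on $\zeta$, and neither does $\sigma_a$. Therefore
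$$\mathbb P(a\text{ is a hit},\ T(a)\le n)\le\mathbb P(a\text{ is a candidate},\ \sigma_a\le n)\prod_{S\notin\mathcal D}p_S.$$
Let $N_b$ count the candidates that contain the fragment $b$. Summing over $a$ bounds the expected number of pulled hits by
$$n\prod_{S\notin\mathcal D}p_S\ \sum_{B\notin\mathcal D}\mathbb E\max_{b\in\mathcal A_B}N_b.\tag{2}$$

**2. No fragment lies in many candidates.** We use the moment method of Janson et al. [2004]. Set
$$\nu=\max_{B'\notin\mathcal D}\frac K{K_{B'}}\prod_{S\in\mathcal D\setminus\mathcal D_{B'}}p_S.$$
Fix $B\notin\mathcal D$ and $b\in\mathcal A_B$. Expand $\mathbb EN_b^k$ over sequences $a^1,\dots,a^k$ of molecules containing $b$.

For the $j$-th molecule, let $B'$ consist of $B$ and the components at which $a^j$ repeats a reagent of an earlier molecule. Then $B'\notin\mathcal D$, because $B'\supseteq B$. Given $B'$ and the earlier molecules, there are at most $(j-1)^{|B'\setminus B|}K/K_{B'}$ choices of $a^j$, with $0^0=1$. Each fragment $a^j_S$ with $S\in\mathcal D\setminus\mathcal D_{B'}$ is new and contributes an independent factor $p_S$.

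Summing over $B'$, the $j$-th molecule contributes at most $j^M\nu$. Hence $\mathbb EN_b^k\le(k^M\nu)^k$. For $k=\lceil L\rceil$,
$$\mathbb E\max_bN_b\le\Big(\sum_b\mathbb EN_b^k\Big)^{1/k}\le e\,k^M\nu.$$
Substitution in (2) gives the claim. ∎

*Proof of Theorem 4.3(b).* Consider a cell that contains a point $u$ with $s_u([M])\le C_1\ell$. Let the $Q_S$ be its factors, and let $\mathcal D$ attain the maximum in $H(u)$.

By (F1), the numerator in Lemma D.1 is at most $CL^{C_1}$, and the denominator is at least $C^{-1}L^{-q}H(u)$. The probability of pulling a molecule of this cell within $L^{-C_3}H(u)$ pulls is therefore at most $CL^{M+C_1+q-C_3}$. For $C_3=M+C_1+3q$, the sum over cells tends to zero.

By Lemmas C.1 and C.2, w.h.p. every $a\in\mathcal S^\star$ lies in such a cell. By (F1), it then satisfies $H(a)\le2H(u)$. ∎

## E Screening Exponent

Put $z(a)=u(a)/\sqrt{2L}$. The *profile* of a vector $z$ is $(|z_S|^2)_S$. Let $x(a)$ be the profile of $z(a)$, so that $x_S(a)=e_S(a)/L$.

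**Lemma E.1 (Pareto profiles).** *The maximizer $x(w)$ is unique and continuous in $w$. The set $\{x(a):a\in\mathcal S^\star\}$ converges in probability, in Hausdorff distance, to the set of all $x(w)$.*

*Proof.*

**1. Uniqueness.** Let $P=\{S:w^\top\Sigma_Sw>0\}$. By Definition 2.3, every component belongs to a set in $P$. Strict concavity determines the coordinates in $P$ of a maximizer.

Set the other coordinates to zero. If $\sum_{S\in P}x_S<1$, Lemma A.1 gives a component $c$ for which all constraints with $B\ni c$ are slack. We could then increase $x_S$ for some $S\in P$ containing $c$, a contradiction. So $\sum_{S\in P}x_S=1$, and every maximizer vanishes outside $P$. Continuity follows from uniqueness and compactness.

**2. Convergence.** Let $\mathcal Z$ be the compact convex set of vectors with profile in $\mathcal X(\alpha)$. By Cauchy–Schwarz in each block, the maximum of $w^\top Gz$ over $\mathcal Z$ equals the maximum that defines $x(w)$, and every maximizer has profile $x(w)$.

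By Lemma C.1(i), shrinking the points $z(a)$ by a factor $1-o(1)$ puts them in $\mathcal Z$. By Lemma C.1(ii), they approximate $(1-\varepsilon)\mathcal Z$ for each fixed $\varepsilon>0$. Thus $\{z(a)\}$ converges to $\mathcal Z$ in probability. It suffices to argue for deterministic sequences of sets with this limit.

Let $z$ be a limit of points $z(a)$ with $a\in\mathcal S^\star$. No point of $G\mathcal Z$ exceeds $Gz$ strictly in all coordinates, since otherwise these molecules would eventually be dominated. Separating $G\mathcal Z$ from the open orthant above $Gz$ gives a $w$ in the simplex for which $z$ maximizes $w^\top Gz$. So $z$ has profile $x(w)$.

Conversely, let $w$ have positive coordinates. A molecule maximizing $w^\top Gz(a)$ is Pareto optimal. Its limit points maximize over $\mathcal Z$, so its profile tends to $x(w)$. Such $w$ are dense in the simplex. ∎

*Proof of Theorem 5.1.* Uniformly in $a$, we have $\log H(a)/L=h_\alpha(x(a))+o(1)$. Since $h_\alpha$ is continuous, Lemma E.1 gives
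$$\max_{a\in\mathcal S^\star}H(a)=K^{\tau^++o(1)},\qquad\min_{a\in\mathcal S^\star}H(a)=K^{\tau^-+o(1)}\tag{3}$$
in probability.

For (a), we have $W=K^{o(1)}$. W.h.p., Lemma C.3 gives $2r<\Delta$ and Lemma C.4 gives $H_r(a)\le L^CH(a)$. Apply Theorem 4.2(b).

For (b) and (c), the state $\mathcal D=\varnothing$ shows that $\tau^-\ge\min_c\alpha_c>0$. Decreasing $\varepsilon$ only strengthens the claims, so we may assume that the budget $n$ is a positive power of $K$. By Lemma C.2, $|\mathcal S^\star|/n\to0$ in probability.

If $|\hat{\mathcal S}|>n$, the Jaccard score is at most $|\mathcal S^\star|/n$. Otherwise, let the algorithm also pull every member of $\hat{\mathcal S}$, for at most $2n$ pulls in all. By Theorem 4.3(b) and (3), w.h.p. it misses a member of $\mathcal S^\star$ in case (b), and all members in case (c). ∎

*Proof of Corollary 5.2.* The profile $x_S=v_{|S|}/\binom M{|S|}$ lies in $\mathcal X(\alpha)$, because $\binom ij/\binom Mj\le i/M$. By Cauchy–Schwarz, it equals $x(w)$ for every $w$.

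Take a state attaining $h_\alpha(x)$, and intersect its images under all permutations of $[M]$. Any $B$ outside the intersection is outside one of the images. Shrinking a state only increases $\alpha(B)-\sum_{S\in\mathcal D_B}x_S$. So the intersection also attains the maximum. Being symmetric, it has the form $\{S:|S|<k\}$, which gives the formula with $i=|B|$. For $M=3$, the values at $k=1,2,3$ are $\frac13$, $\frac23(1-v_1)$ and $v_3$.

By Lemma E.1, w.h.p. every Pareto optimal molecule has $\sum_{|S|\ge2}x_S(a)\ge1-v_1-\varepsilon/2$. The shortlist is independent of the interactions. By (F2), it contains such a molecule with probability at most $K^{-\varepsilon/2+o(1)}$. ∎

## F Attainable Front

### F.1 Achievability

*Proof of Theorem 5.3(a).* The set $\mathcal Y(\tau)$ is compact, so it suffices to approximate one point $Gz$. Let $z$ have profile $x\in\mathcal X(\beta)$, with $\beta\le\alpha$ and $h_\beta(x)\le\tau$. For small $\delta>0$, put
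$$\beta'=(1-\delta)\beta+\tfrac12\delta\tau\alpha,\qquad z'=\sqrt{1-\delta}\,z.$$
Then $0<\beta'_c<\alpha_c$, and the profile $(1-\delta)x$ satisfies every constraint of $\mathcal X(\beta')$ indexed by a set $B$ strictly.

Apply Lemma C.1(ii) to the sub-library with pools $[\lceil K^{\beta'_c}\rceil]$. W.h.p., it contains a molecule with $z(a)=z'+o(1)$. Lemma C.4 gives
$$\frac{\log H_r(a)}L\le h_{\beta'}\big((1-\delta)x\big)+o(1)\le(1-\delta/2)\tau+o(1).$$
By Theorem 4.2, $a$ is probed within $K^\tau$ pulls. Its score tends to $Gz'$, which is close to $Gz$ for small $\delta$. ∎

### F.2 Converse for three components

Let $M=3$ and $n=\lfloor K^\tau\rfloor$. Fix a profile $x$ with entries in $[0,2]$. A fragment at level $S$ now *passes* if its energy is at least $x_SL$. By (F2), this has probability $p_S\le K^{-x_S+o(1)}$. Write
$$\lambda_c=\min\{\alpha_c,\tau\}-x_c,\qquad X=x_{12}+x_{13}+x_{23}+x_{123}.$$

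**Lemma F.1 (Necessary inequalities).** *Suppose that the probability of pulling a hit within $n$ pulls does not tend to zero. Then, after a permutation of the components:*

*(i) $\lambda_c\ge0$, $x_{ij}\le\min\{\tau,\lambda_i+\lambda_j\}$, $x_{123}\le\tau$ and $X\le\lambda_1+\lambda_2+\lambda_3$;*

*(ii) $X\le\tau+\lambda_3$;*

*(iii) $X-x_{12}\le\tau$ or $X\le\tau+\lambda_2$;*

*(iv) $X-x_{12}-x_{13}\le\tau$ or $X\le\tau+\min\{\lambda_1,\tau/2\}$.*

*Proof.*

**1. Revealing effects.** At each pull, reveal the molecule's unseen effects one at a time, in order of increasing $|S|$. Each new effect is independent of the past. Renaming reagents in order of first use does not change the law of the revealed effects. We may therefore assume that only the first $\min\{K_c,n\}$ reagents of each pool are used.

Reveal their main effects at the start, and let $V_c$ be the set of those that pass. Then $\mathbb E|V_c|\le K^{\lambda_c+o(1)}$. Hence $\lambda_c\ge0$, and $|V_c|\le K^{\lambda_c+o(1)}$ w.h.p.

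Let $Y$ count the pulled hits whose pairs were revealed in the order $12,13,23$. Pass to a subsequence, permute the components, and condition on suitable main effects. In this way we may assume that the bounds on $|V_c|$ hold and that $\mathbb P(Y\ge1)$ is bounded away from zero. From now on, only reagents in the sets $V_c$ are considered.

At most $n$ effects are revealed at each level. There are $|V_i||V_j|$ pairs of type $ij$ and $|V_1||V_2||V_3|$ molecules. First moment bounds give the rest of (i).

**2. Three bounds on $Y$.** For $j=1,2,3$, let $Y_j$ count the molecules with two properties: their first $j$ pairs are revealed in the stated order and before their other pairs, and their first $j-1$ pairs pass. This is decided just before the $j$-th pair is revealed, when the molecule's remaining effects are all unseen. Hence
$$\mathbb EY\le p_{23}p_{123}\min\{p_{12}p_{13}\,\mathbb EY_1,\ p_{13}\,\mathbb EY_2,\ \mathbb EY_3\}.\tag{4}$$

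Clearly $Y_1\le n|V_3|$, which gives (ii). Apply (F5) with $t=3L$ to count the passing partners of each reagent in $V_1$, and the common passing partners of each pair in $V_2\times V_3$. Outside an event of probability $O(K^{-2})$,
$$Y_2\le n(2p_{12}|V_2|+3L),\qquad Y_3\le n(2p_{12}p_{13}|V_1|+3L).$$
Since $Y_j\le K$, that event adds $o(1)$ to $\mathbb EY_j$. Comparing exponents in (4) gives (iii) and the bound with $\lambda_1$ in (iv).

**3. The bound with $\tau/2$.** Let $E_{ij}$ be the set of revealed pairs of type $ij$, so that $|E_{ij}|\le n$. For fixed $(a_2,a_3)$, count a trial whenever a pair $(a_1,a_3)$ is revealed after $(a_1,a_2)$ has been revealed and has passed. Apply (F5) with $t=3L$ for every $(a_2,a_3)$, and sum over $E_{23}$. Outside an event of probability $K^{-2}$,
$$Y_3\le3Ln+2p_{13}Y',$$
where $Y'$ counts the triples whose three pairs are revealed and whose pair $12$ passes.

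Next, apply (F5) to the revealed pairs in $U_1\times U_2$, for all nonempty $U_i\subseteq V_i$, with $t=3L(|U_1|+|U_2|)$. The total failure probability is at most $(\sum_{i\ge1}K^{-2i})^2\le K^{-2}$. Otherwise, every such rectangle contains at most
$$2p_{12}|E_{12}\cap(U_1\times U_2)|+3L(|U_1|+|U_2|)$$
revealed passing pairs.

For each $a_3$, take for $U_1$ and $U_2$ its partners in $E_{13}$ and $E_{23}$. Summing over $a_3$ and using (F4) gives $Y'\le2p_{12}n^{3/2}+6Ln$. Thus
$$\mathbb EY_3\le15Ln+4p_{12}p_{13}n^{3/2}+o(1).$$
By (4), either $x_{23}+x_{123}\le\tau$ or $X\le3\tau/2$. This completes (iv). ∎

**Lemma F.2 (Choosing a sub-library).** *Inequalities (i)–(iv) imply $x\in\mathcal X_\tau$.*

*Proof.* Call $\gamma\in\mathbb R^3_{\ge0}$ *sufficient* if $\gamma_i+\gamma_j\ge x_{ij}$ for all pairs and $\gamma_1+\gamma_2+\gamma_3\ge X$. This is equivalent to $x\in\mathcal X(\beta)$ for $\beta_c=x_c+\gamma_c$. Call a pair $ij$ *cheap* if $\gamma_i+\gamma_j\le\tau$.

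**1. Trimming.** Let $\rho$ be sufficient, let $\{i,j,k\}=\{1,2,3\}$, and suppose that $X\le\tau+\rho_k$. We claim that some sufficient $\gamma\le\rho$ makes $ij$ cheap.

If $\rho_i+\rho_j\le\tau$, take $\gamma=\rho$. Otherwise keep $\gamma_k=\rho_k$, and choose
$$\gamma_i\in[(x_{ik}-\rho_k)_+,\rho_i],\qquad\gamma_j\in[(x_{jk}-\rho_k)_+,\rho_j],\qquad\gamma_i+\gamma_j=\tau.$$
This is possible because the lower endpoints sum to at most $(X-\rho_k)_+\le\tau$. The result is sufficient, since $x_{ij}\le\tau$ and $X\le\tau+\rho_k$.

**2. Three cases.** We choose $k$ and $\rho\le\lambda$ as follows.

- If $X-x_{12}\le\tau$, take $k=3$ and $\rho=\lambda$.
- If $X-x_{12}>\tau\ge X-x_{12}-x_{13}$, let $k\in\{2,3\}$ minimize $\lambda_k$. Take $\rho=(\min\{\lambda_1,\tau-\lambda_k\},\lambda_2,\lambda_3)$.
- Otherwise, let $k\in\{1,2,3\}$ minimize $\lambda_k$. Take $\rho_k=\min\{\lambda_k,\tau/2\}$, and $\rho_i=\min\{\lambda_i,\tau-\rho_k\}$ for $i\ne k$.

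In each case, (ii)–(iv) give $X\le\tau+\rho_k$. By the choice of $k$, every pair satisfies $\rho_i+\rho_j\ge\min\{\tau,\lambda_i+\lambda_j\}$, and $\sum_c\rho_c\ge\min\{\sum_c\lambda_c,\tau+\rho_k\}$. So $\rho$ is sufficient by (i), and we may trim it.

After trimming, $12$ is cheap in the first case, $12$ and $13$ are cheap in the second, and all pairs are cheap in the third. In every case,
$$X-\sum_{ij\text{ cheap}}x_{ij}\le\tau.\tag{5}$$

**3. Conclusion.** Lower $\gamma$ to a minimal sufficient vector. Cheap pairs stay cheap. Lemma A.1 forces $\sum_c\gamma_c=X$, since otherwise some coordinate could be lowered further.

Now $\beta_c=x_c+\gamma_c\le\min\{\alpha_c,\tau\}$ and $x\in\mathcal X(\beta)$. Consider any knowledge state $\mathcal D$.

- If it omits a singleton $\{c\}$, that set has value $\beta_c\le\tau$ in the definition of $h_\beta$.
- If it contains all singletons but omits a cheap pair $ij$, that pair has value $\gamma_i+\gamma_j\le\tau$.
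- Otherwise, $B=\{1,2,3\}$ has value at most $\tau$ by (5).

Hence $h_\beta(x)\le\tau$. ∎

*Proof of Theorem 5.3(b).* Fix $\delta>0$, and consider the finitely many profiles with entries in $\delta\mathbb Z\cap[0,2]$. By Lemmas F.1 and F.2, w.h.p. no pulled molecule is a hit for any such profile outside $\mathcal X_\tau$.

By Lemma C.1(i), w.h.p. all entries of every $x(a)$ are at most 2. So the profile of each pulled molecule, rounded down to this grid, lies in $\mathcal X_\tau$. Shortening each block of $z(a)$ by at most $\sqrt\delta$ produces a vector with that rounded profile. Therefore $y(a)=Gz(a)$ is within $C\sqrt\delta$ of $\mathcal Y(\tau)$. Choose $\delta$ with $C\sqrt\delta\le\varepsilon$. ∎
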